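# The Sharp Privacy–Accuracy Trade-off of Link Prediction With Protected Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

A private link prediction (LP) algorithm recommends $K$ non-neighbors to a node while hiding the node-pairs that users have marked as protected. De and Chakrabarti introduced such an algorithm, DPLP, and analyzed it on $n$ nodes in a $D$-dimensional latent space. For Common Neighbors, Adamic-Adar and the Jaccard coefficient, their bound on the ranking loss decays at best as $n^{-1/(2KD)}$. We determine the true rate up to logarithmic factors. It is $n^{-D/(2D-1)}$, plus a term linear in the privacy noise. In every dimension this is polynomially faster than the rate $n^{-1/2}$ that follows from known estimates of latent distances. Our bounds extend to polylogarithmic expected degree. For $D\ge2$ and $K\ge4$ we prove a matching lower bound, which also gives the correct dependence on $K$. No monotone transform of the scores improves the exponent, even if it is trained on the same graph.

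## 1 Introduction

Link prediction ranks the non-neighbors of a node $u$ as candidates for future edges. The most widely used scores count the neighbors that a candidate shares with $u$, so a recommendation can reveal connections of other users. The algorithm DPLP of De and Chakrabarti [5] limits this leakage. It passes the scores through a learned increasing function and then samples a list with the exponential mechanism.

The main theorem of [5] measures the quality of this list in the latent space model of Sarkar, Chakrabarti and Moore [12]. It states that, with probability $1-4K^2\delta$,

$$
\mathbb E[\mathrm{Loss}]=O\Big(\big[2K\epsilon+\gamma/n\big]^{1/(KD)}\Big),\qquad \epsilon\asymp\sqrt{\log(2/\delta)/n},\tag{1}
$$

where $\gamma$ is the expected score given up for privacy. With $K=30$, as in their experiments, and $D=2$, this decays at best as $n^{-1/120}$. We show that the correct exponent in this case is $2/3$.

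### 1.1 Present work

Let $r$ be the connection radius and $\lambda$ the expected degree.

**An upper bound below the square-root rate.** We bound the loss of every list by $K^2r(K/\lambda^D)^{1/(2D-1)}$, up to logarithms and for $K\le\sqrt\lambda$, plus a term linear in the score given up (Theorem 1). A single score has relative error of order $\lambda^{-1/2}$. The ranking is more accurate than this because candidates in nearly the same direction from $u$ have nearly the same error.

**A matching lower bound.** We show that this rate cannot be improved by any sampler whose weights increase with the score (Theorem 3). The main step shows that, with constant probability, the score as a function of direction has a square-root cusp at its maximum.

**The price of privacy.** The two bounds determine the loss of DPLP with the identity transform in terms of $\lambda$, $K$ and the privacy parameter. For Common Neighbors they also show that a learned transform gains at most logarithmic factors in this model (Corollary 4).

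### 1.2 Related work

Sarkar et al. [12] bound latent distances by applying a concentration inequality to each score separately, and [5, 9] follow this method. Shi and Meyer [13] study degree weighting in a hyperbolic model. Machanavajjhala et al. [8] prove limits on private recommendation, with utility measured by the non-private score.

The closest quantitative work is that of Dani, Díaz, Hayes and Moore [4], who estimate latent distances from common neighbors. At distances just above $r$, where the best non-neighbors lie, their error has order $r\sqrt{\log n/\lambda}$. Using this estimate for ranking gives the exponent $1/2$, whereas we obtain $D/(2D-1)$. They also exploit the fact that nearby nodes have neighborhoods with a small symmetric difference. We apply that observation to two candidates.

Balancing a drift against local fluctuations is familiar from cube-root asymptotics [7]. Our change of measure is an analogue of a Cameron–Martin shift, in the spirit of the isolation lemma [11] and of Chatterjee's perturbation method [2]. We also use the standard utility bound for the exponential mechanism [10] and its Gumbel, or exponential clock, representation [6].

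## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on $D$ and may change between occurrences. The notation $\widetilde\Theta$ hides factors $(\log n)^{\pm C}$.

### 2.1 Latent space model and base scores

The $n$ nodes have independent uniform positions $x_v$ in a ball of unit volume in $\mathbb R^D$. Nodes $v,w$ are adjacent when $d_{vw}=|x_v-x_w|<r$. Put $\lambda=(n-1)\mathrm{Vol}(r)$, where $\mathrm{Vol}(r)$ is the volume of a ball of radius $r$.

We fix a query node $u$, condition on $x_u$, and assume that $x_u$ is at distance at least $3r$ from the boundary. The analysis in [5] also ignores the boundary, since it computes expected scores and degrees from volumes of whole balls.

The *candidates* are the non-neighbors of $u$. Writing $N(v)$ for the neighbors of $v$, the three base algorithms $\mathcal A$ have the following scores $s(v)$ and natural scales $\mu$.

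| $\mathcal A$ | $s(v)$ | $\mu$ |
|---|---|---|
| CN | $\lvert N(u)\cap N(v)\rvert$ | $\lambda$ |
| AA | $\sum_{w\in N(u)\cap N(v)}1/\log\deg w$ | $\lambda/\log\lambda$ |
| JC | $\lvert N(u)\cap N(v)\rvert/\lvert N(u)\cup N(v)\rvert$ | $1$ |

Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the sorted candidate scores. For a list $R=(v_1,\dots,v_K)$ of distinct candidates, define

$$
\mathrm{Loss}(R)=\sum_{i<j}[d_{uv_i}-d_{uv_j}]_+,\qquad
\mathrm{Excess}(R)=\sum_i(d_{uv_i}-r),\qquad
\Gamma(R)=\sum_i\big(s_{(i)}-s(v_i)\big).
$$

The first quantity is the ranking loss in (1), and $\gamma$ is the mean of $\Gamma$ over the randomness of the algorithm. Every candidate has $d_{uv}\ge r$, so $\mathrm{Loss}\le K\cdot\mathrm{Excess}$. If there are fewer than $K$ candidates, an algorithm lists all of them.

### 2.2 Protected pairs and DPLP

Each node $w$ has a fixed set $\mathrm{prot}(w)$ of protected partners. Two graphs are *$u$-neighboring* if, for some $w\ne u$, they differ only in pairs $(w,v)$ with $v\in\mathrm{prot}(w)\setminus\{u\}$. For increasing $f$, let $\Delta_f$ be the largest change of a transformed score $f(s(v))$, over all query nodes and all corresponding neighboring graphs.

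DPLP samples $K$ candidates without replacement, with weights $\exp(\epsilon_p f(s(v))/2\Delta_f)$. It is $K\epsilon_p$-differentially private with respect to $u$-neighboring graphs [5]. When $f$ is the identity, we call

$$
T_p=\frac{2\Delta_{\mathrm{id}}}{\epsilon_p\,\mu}
$$

its *temperature*.

More generally, a *monotone sampler* samples without replacement using positive weights $\omega_v$ that are a nondecreasing function of $s(v)$. This function may depend arbitrarily on the graph. The sampler is *$T$-flat* if $\omega_v\le e\,\omega_{v'}$ whenever $s(v)-s(v')\le T\mu$. DPLP with any trained transform is monotone and hence $0$-flat. With the identity transform it is $T_p$-flat.

## 3 Privacy-accuracy trade-off of DPLP

All results in this section are proven in Appendix B.

### 3.1 Upper bound on the absolute loss

**Theorem 1.** *Let $D\ge1$, $\mathcal A\in\{\mathrm{CN},\mathrm{AA},\mathrm{JC}\}$, $\delta\in(0,1)$ and $L=\log(n/\delta)$. Suppose $K+L\le c\lambda$, and put*

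$$
\rho=\max\left\{\Big(\frac{(K+L)L^{D-1}}{\lambda^D}\Big)^{\frac1{2D-1}},\ \frac{K+L}{\lambda}\right\}.
$$

*With probability at least $1-\delta$ over the graph, every list $R$ satisfies $\mathrm{Excess}(R)\le C(Kr\rho+\Gamma(R)/\mu)$. On this event, every randomized algorithm $\overline{\mathcal A}$ satisfies*

$$
\mathbb E_{\overline{\mathcal A}}[\mathrm{Loss}]\le C\big(K^2r\rho+K\gamma/\mu\big).\tag{2}
$$

For CN with fixed $r$ and $K$, the right side of (2) is $O\big((L/n)^{D/(2D-1)}+\gamma/n\big)$. Thus the root in (1) disappears, and the remaining exponent $1/2$ rises to $D/(2D-1)$. The bound on Excess also shows that the recommended nodes are nearly as close as any non-neighbor, which a small ranking loss alone does not imply.

The scale $\mu$ is needed when comparing (1) and (2). For JC, the bound (1) must be read with scores multiplied by $n$. Otherwise uniform sampling would contradict it, since it has $\gamma\le K$ and a loss that does not tend to zero.

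**Remark.** If neighbors of $u$ are also allowed as candidates, (2) holds with $\rho=((K+L)/\lambda)^{1/D}$. So (1) is improved under that convention too.

We can eliminate $\gamma$ in favor of the privacy parameter.

**Corollary 2.** *On the event of Theorem 1, DPLP with the identity transform has $\gamma/\mu\le KT_p(1+\log n)$. If $T_p\le c/\log n$, then*

$$
\mathbb E_{\overline{\mathcal A}}[\mathrm{Loss}]\le CK^2r\,(\rho+T_p\log n).
$$

### 3.2 Lower bound and the sharp trade-off

In this subsection, expectations are over both the graph and the algorithm. Put

$$
\rho_0=(K/\lambda^D)^{1/(2D-1)}.
$$

**Theorem 3.** *Let $D\ge2$ and $\mathcal A\in\{\mathrm{CN},\mathrm{AA},\mathrm{JC}\}$. There is $C_0=C_0(D)$ such that, if $n\ge C_0$, $\lambda\ge(\log n)^{C_0}$ and $4\le K\le\sqrt\lambda$, then for every $T\ge0$, every $T$-flat monotone sampler satisfies*

$$
\mathbb E[\mathrm{Loss}]\ge\frac{K^2r\,\big(\rho_0+\min\{T,1\}\big)}{(\log n)^{C}}.
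$$

*The bound with $T=0$ also holds for the non-private algorithm $\mathcal A$, with ties broken uniformly at random.*

**Corollary 4.** *Assume the hypotheses of Theorem 3, and let $T_p\le c/\log n$.*

*(i) For each of the three scores, DPLP with the identity transform has*

$$
\mathbb E[\mathrm{Loss}]=\widetilde\Theta\left(K^2r\left[\Big(\frac K{\lambda^D}\Big)^{\frac1{2D-1}}+\frac{\Delta_{\mathrm{id}}}{\epsilon_p\mu}\right]\right).
$$

*(ii) Let $\mathcal A=\mathrm{CN}$, $\epsilon_p\le2$ and $M=\max_w|\mathrm{prot}(w)|\in[1,n-2]$. Then $\Delta_{\mathrm{id}}=M$. The least expected loss of DPLP over all increasing transforms, however trained, is*

$$
\widetilde\Theta\Big(K^2r\Big[\rho_0+\frac{M}{\epsilon_p\lambda}\Big]\Big).
$$

Up to logarithms, privacy therefore leaves the rate of CN unchanged exactly when $\epsilon_p\ge M(K\lambda^{D-1})^{-1/(2D-1)}$.

## 4 Conclusion

We determined the ranking loss of DPLP in the latent space model up to logarithmic factors. It is the sum of a statistical term with exponent $D/(2D-1)$ and a privacy term that is linear in the temperature.

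Our lower bound concerns samplers that are monotone in one of the three scores. It does not exclude faster rates for private algorithms that use other information in the graph. We also leave open the exact powers of the logarithm and the case of queries near the boundary.

# Appendix

**Roadmap.** Appendix A fixes notation. Appendix B proves the results of Section 3 from the four lemmas in Appendix C. The upper bounds need only Lemma 5. The lower bound uses Lemmas 7 and 8, and Lemma 7 rests on Lemmas 5 and 6.

## A Notation

Rescale so that $x_u=0$ and the connection radius is $1$. The quantities $d_{uv}$, Loss and Excess keep their original units. The latent space becomes a ball $\Omega\supseteq\{|x|<3\}$.

Let $B_x$ be the open unit ball around $x$, and let $\nu(S)=\mathrm{vol}(S\cap\Omega)/\mathrm{vol}(B_0)$. Let $\#S$ be the number of nodes other than $u$ in $S$, so that $\mathbb E\,\#S=\lambda\nu(S)$. Put $\eta=L/\lambda$ and $\hat s=s/\mu$.

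**Regular configurations.** We use the Vapnik–Chervonenkis relative deviation inequality ([3]; see [1, Theorem 5.1]) in the following form. For $n-1$ i.i.d. points and a class of sets of bounded VC dimension, with probability at least $1-\delta$ every set in the class has $|\#S-\mathbb E\#S|\le C(\sqrt{L\,\mathbb E\#S}+L)$.

We apply it to Boolean combinations of at most six balls and circular cones. Their VC dimension is bounded in terms of $D$. Call the configuration *regular* if the conclusion holds. For all such sets we then have

$$
|\#S/\lambda-\nu(S)|\le C\big(\sqrt{\eta\,\nu(S)}+\eta\big),\qquad
\tfrac12\lambda\nu(S)-CL\le\#S\le2\lambda\nu(S)+CL.\tag{3}
$$

**Sectors.** A point $x$ with $|x|\ge1$ has *height* $h=|x|-1$ and *direction* $\xi=x/|x|$. For a candidate $v$ we write $h_v,\xi_v$, so that $d_{uv}-r=rh_v$. For a unit vector $\theta$, $\alpha>0$ and $0\le h_1<h_2\le1$,

$$
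\nu\{h_1\le h\le h_2,\ |\xi-\theta|\le\alpha\}\asymp(h_2-h_1)\min\{1,\alpha\}^{D-1}.\tag{4}
$$

If $D\ge2$ and $\alpha\le1/2$, the same estimate holds with the condition $\alpha\le|\xi-\theta|\le2\alpha$.

**The score field.** For $|x|\le2$, put

$$
I(x)=\#(B_0\cap B_x),\qquad U(x)=\#(B_0\cup B_x),\qquad
W(x)=\sum_{w\ne u:\ x_w\in B_0\cap B_x}\frac{\log\lambda}{\log\max\{2,\deg w\}}.
$$

Let $Z$ be $I/\lambda$ for CN, $W/\lambda$ for AA, and $I/U$ for JC, with $0/0=0$.

**Conventions for the lower bound.** In Section B.3 and Lemmas 6 and 7, we assume the hypotheses of Theorem 3 and take $\delta=n^{-3}$, so $L=4\log n$. By the choice of $C_0$, $L$ exceeds any required constant and $\lambda$ exceeds any required fixed power of $L$. We write $X\gtrsim Y$, or $Y\lesssim X$, for $X\ge Y/L^C$.

## B Proofs of the technical results in Section 3

### B.1 Proof of Theorem 1

**Proof sketch.** Near the direction of any candidate there are $K$ candidates of height $O(\rho)$. They share its score error up to $O(\rho)$. Hence a candidate that is much higher must score correspondingly less.

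*Proof.* Assume regularity. Both $\eta$ and $\rho$ are small because $K+L\le c\lambda$. Put $\ell=\min\{1,\rho^2/\eta\}$. The definition of $\rho$ gives

$$
\eta\le\rho,\qquad\sqrt{\eta\ell}\le\rho,\qquad\lambda\rho\,\ell^{D-1}\ge K+L.
$$

Fix a candidate $v$. By (3) and (4), for a large constant $C_1$ the sector $\{0\le h\le C_1\rho,\ |\xi-\xi_v|\le\ell\}$ contains at least $K$ candidates. By Lemma 5, each has normalized score at least $Z(\xi_v)-C\rho$. Applying Lemma 5 to $v$ as well, we get

$$
\hat s_{(K)}\ge Z(\xi_v)-C\rho\ge\hat s(v)+c\min\{h_v,1\}-C\rho.
$$

Put $y_v=[\hat s_{(K)}-\hat s(v)]_+$. If $h_v\le1$, this gives $h_v\le C(\rho+y_v)$. If $h_v>1$, it gives $y_v\ge c$. The original latent space has diameter at most $C$, so in both cases

$$
d_{uv}-r\le Cr(\rho+y_v)+C\,\mathbf 1[y_v\ge c]\le C(r\rho+y_v).\tag{5}
$$

Now sort $R$ by decreasing score. Its $i$-th member $v$ has $s(v)\le s_{(i)}$, and $s_{(K)}\le s_{(i)}$. Hence $y_v\le\hat s_{(i)}-\hat s(v)$, and so $\sum_{v\in R}y_v\le\Gamma(R)/\mu$. Summing (5) proves the bound on Excess, and (2) follows. ∎

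*Proof of the Remark.* Let $\rho=((K+L)/\lambda)^{1/D}\ge\eta$. By (3), at least $K$ nodes lie within distance $C\rho$ of the origin. By the last assertion of Lemma 5, every $v\ne u$ satisfies

$$
\hat s_{(K)}\ge Z(0)-C\rho\ge\hat s(v)+c\min\{|x_v|,2\}-C\rho.
$$

As above, $d_{uv}\le C(r\rho+y_v)$. Now use $\mathrm{Loss}(R)\le K\sum_{v\in R}d_{uv}$. ∎

### B.2 Proof of Corollary 2

The weights are $\exp(\hat s(v)/T_p)$. At step $i$, some remaining candidate has score at least $s_{(i)}$. Therefore

$$
\Pr\big(\hat s_{(i)}-\hat s(v_i)\ge y\big)\le ne^{-y/T_p}.
$$

Integrating gives $\mathbb E[\hat s_{(i)}-\hat s(v_i)]_+\le T_p(1+\log n)$. This proves the bound on $\gamma$, and it also bounds $\mathbb E\,y_{v_i}$.

If $T_p\log n$ is a small enough constant or less, then $\Pr(y_{v_i}\ge c)\le n^{-2}$. Also $n^{-2}\le Cr\rho$, since $r\ge c/n$ and $\rho\ge1/n$. Take expectations in the first inequality of (5), sum over $i$, and multiply by $K$. ∎

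### B.3 Proof of Theorem 3

**Proof sketch.** A sampler that concentrates on the highest scores selects the inverted pairs supplied by Lemma 7. A sampler that spreads over a score window of width $A$ selects candidates whose heights differ by order $A$, and it often puts them in the wrong order.

*Proof.* Fix a configuration in the event of Lemma 7, with its deficits $\phi$ and sets $P,Q$. This event has probability $\gtrsim1$. Put

$$
A_*=\rho_0L^{D+1},\qquad A_0=\max\{A_*,\tfrac12\min\{T,1\}\}\le\tfrac12.
$$

It suffices to prove $\mathbb E_{\overline{\mathcal A}}[\mathrm{Loss}]\gtrsim K^2rA_0$ for this configuration.

Let $p_v$ be as in Lemma 8. These numbers are nondecreasing in the score and sum to $(K-1)/2$. Define

$$
m(A)=\lambda A\min\{1,\lambda A^2\}^{D-1}.
$$

Since $K\le\sqrt\lambda$, we have $\lambda\rho_0^2\le1$ and $m(\rho_0)=K$. For $t\ge1$ we have $t\,m(A)\le m(tA)\le t^{2D-1}m(A)$. In particular, $KL^{D+1}\le m(A_*)\lesssim K$.

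For $A\ge A_*$, Lemma 7(a) places every candidate with $h_v\le1$ and $\phi(v)\le A$ in a sector of height $\min\{1,CA\}$ and angular radius $C\lambda A^2L^2$. By (3) and (4),

$$
|\{v:h_v\le1,\ \phi(v)\le A\}|\lesssim m(A).\tag{6}
$$

**Claim.** *Let $A_*\le A\le1$. If $p_v\gtrsim K/m(A)$ for all candidates with $\phi(v)\le A$, then $\mathbb E_{\overline{\mathcal A}}[\mathrm{Loss}]\gtrsim K^2rA$.*

To prove the claim, take a small constant $c_1$ and consider candidates with $|\xi_v-\theta|\le c_1^2A^2/\eta$. Call such a candidate *low* if $h_v\le c_1A$, and *high* if $2c_1A\le h_v\le3c_1A$. By Lemma 7(a), both kinds have $\phi(v)\le A$.

By (3) and (4), each kind has at least $c\,m(A)L^{1-D}\ge cKL^2$ members. Fewer than $K$ candidates have $p_v>1/2$, so at least half of the low ones have $p_v\le1/2$. Each of these forms an admissible pair with each high candidate. Lemma 8 now gives expected loss $\gtrsim r\,m(A)^2(K/m(A))^2A$, which proves the claim.

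**Locating the sampling mass.** Set aside the candidates that score strictly more than $\min_{v\in Q}s(v)$. By Lemma 7(c), the remaining candidates have total $p$-mass at least $(K-1)/2-K/4\ge K/8$. Put $A_j=2^jA_0$ and divide the remaining candidates into classes:

- class $0$ has $h_v\le1$ and $\phi(v)\le A_0$;
- class $j\ge1$ has $h_v\le1$ and $A_{j-1}<\phi(v)\le A_j$;
- the far class has $h_v>1$.

Since $\phi\le1$, at most $CL$ classes are nonempty. Hence one class has mass $\gtrsim K$. There are four cases.

*Class $j\ge1$.* By (6), some member has $p_v\gtrsim K/m(A_{j-1})$. By monotonicity, so does every candidate with $\phi\le A_{j-1}$. Apply the claim with $A=A_{j-1}\in[A_0,1]$.

*Class $0$, with $A_0>A_*$.* By (6), some member has $p_v\gtrsim K/m(A_0)$. By Lemma 7(a), all deficits are at least $-A_0$. So the normalized scores of candidates with $\phi\le A_0$ lie within $2A_0\le T$ of each other. By flatness and the concavity of $t\mapsto1-e^{-t}$, their values of $p_v$ differ by a factor of at most $e$. Apply the claim with $A=A_0$.

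*Class $0$, with $A_0=A_*$.* By (6), some member has $p_v\gtrsim K/m(A_*)\gtrsim1$. Every member of $P\cup Q$ scores at least as much, and so also has $p_v\gtrsim1$. Lemma 7(b) and Lemma 8, applied to $P\times Q$, give expected loss $\gtrsim K^2r\rho_0\gtrsim K^2rA_0$.

*The far class.* All candidates with $h_v>1$ have score zero. They therefore all belong to this class and share one value of $p_v$. Let $R_\Omega\ge3$ be the radius of $\Omega$. The region $\{h>1\}$ has measure at least $R_\Omega^D/3$. A shell $\{t\le|x|\le t+2c_2\}$ has measure at most $Cc_2R_\Omega^{D-1}$.

For a small constant $c_2$, (3) shows that no such shell contains more than half of the class. So at least a quarter of the ordered pairs in the class have $h_v-h_{v'}\ge c_2$. Lemma 8 gives expected loss $\gtrsim K^2r\ge K^2rA_0$.

This proves the bound for monotone samplers. The non-private algorithm is the limit of the samplers with $\omega_v=e^{ts(v)}$ as $t\to\infty$, so its bound follows by bounded convergence. ∎

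### B.4 Proof of Corollary 4

(i) Apply Corollary 2 with $\delta=n^{-3}$. Since $K\le\sqrt\lambda$, we have $\rho\le\rho_0(\log n)^C$. Irregular configurations contribute at most $CK^2n^{-3}\le CK^2r\rho$. The lower bound is Theorem 3 with $T=T_p$.

(ii) Changing the protected pairs of $w$ changes the CN score of $w$ by at most $M$, and every other score by at most $1$. Hence $\Delta_{\mathrm{id}}\le M$.

Conversely, take $w$ with $|\mathrm{prot}(w)|=M$ and a query $u'\notin\mathrm{prot}(w)\cup\{w\}$. Join $u'$ to all nodes except $w$. The score of $w$ is then $\deg w$. Any integers $0\le j\le j'\le\min\{j+M,n-2\}$ occur as this score in two $u'$-neighboring graphs. Thus $\Delta_f\ge f(j')-f(j)$ for every increasing $f$, and in particular $\Delta_{\mathrm{id}}=M$.

It follows that the DPLP weights grow by a factor of at most $e^{\epsilon_p/2}$ over $M$ units of score. They grow by at most $e$ over $M\lfloor2/\epsilon_p\rfloor\ge M/\epsilon_p$ units. So DPLP is $M/(\epsilon_p\lambda)$-flat for every $f$. Theorem 3 gives the lower bound, and (i) gives the upper bound. ∎

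## C Auxiliary lemmas

**Lemma 5 (Local behavior of the scores).** *Assume regularity and $\eta\le c$. For all unit vectors $\xi,\xi'$ and all candidates $v$, we have $c\le Z(\xi)\le1$ and*

$$
|Z(\xi)-Z(\xi')|\le C\big(\sqrt{\eta|\xi-\xi'|}+\eta\big),\tag{7}
$$

$$
c\min\{h_v,1\}-C\eta\le Z(\xi_v)-\hat s(v)\le C(h_v+\eta).\tag{8}
$$

*Also, every node $v\ne u$ satisfies $c\min\{|x_v|,2\}-C\eta\le Z(0)-\hat s(v)\le C(|x_v|+\eta)$.*

*Proof.* Let $a(t)=\nu(B_0\cap B_x)$ for $|x|=t\le2$. This intersection consists of two spherical caps, so $-a'(t)$ is a constant multiple of $(1-t^2/4)^{(D-1)/2}$. Put $F=a$ for CN and AA, and $F=a/(2-a)$ for JC. Then $F$ is Lipschitz and nonincreasing, $-F'\ge c$ on $[0,3/2]$, and $0<F(1)<1$.

We show that $\psi(x)=Z(x)-F(|x|)$ satisfies, for $|x|,|y|\le2$,

$$
|\psi(x)|\le C\sqrt\eta,\qquad|\psi(x)-\psi(y)|\le C\big(\sqrt{\eta|x-y|}+\eta\big).\tag{9}
$$

*CN.* We have $I(x)-I(y)=\#(B_0\cap B_x\setminus B_y)-\#(B_0\cap B_y\setminus B_x)$. Both sets have measure at most $C|x-y|$. So (3) gives (9) for $\psi_1=I/\lambda-a$. The same argument gives (9) for $\psi_2=U/\lambda-(2-a)$.

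*JC.* Here

$$
\psi=\frac{a+\psi_1}{2-a+\psi_2}-\frac a{2-a}.
$$

On the region $a\in[0,1]$, $|\psi_i|\le C\sqrt\eta$, this expression is $O(\sqrt\eta)$. Its partial derivatives in $\psi_1,\psi_2$ are bounded, and its partial derivative in $a$ is $O(\sqrt\eta)$. Since $\sqrt\eta\,|x-y|\le2\sqrt{\eta|x-y|}$, we obtain (9).

*AA.* By (3), every neighbor of $u$ has degree $\lambda(1+O(\sqrt\eta))$. So each summand of $W$ is $1+O(\sqrt\eta)$, and $(W-I)/\lambda=O(\sqrt\eta)$. The increment of $(W-I)/\lambda$ between $x$ and $y$ is at most

$$
C\sqrt\eta\;\#(B_x\triangle B_y)/\lambda\le C\sqrt\eta\,(|x-y|+\eta).
$$

Thus (9) follows from the CN case.

The bounds on $Z(\xi)$ and (7) follow directly from (9). For $|x_v|\le2$, we have $\hat s(v)=Z(x_v)+O(1/\lambda)$, because the two differ only in whether $u$ and $v$ themselves are counted. For $h\le1$, we have $ch\le F(1)-F(1+h)\le Ch$. Applying (9) and the inequality $C\sqrt{\eta h}\le ch/2+C'\eta$ gives (8) when $h_v\le1$. When $h_v>1$, we have $\hat s(v)=0$, and (8) follows from $c\le Z(\xi_v)\le1$.

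The last assertion follows in the same way, with the origin in place of $\xi_v$. ∎

Let $\Theta$ be a maximal $\lambda^{-1/2}$-separated set of unit vectors. Then $|\Theta|\le n^D$. For $\theta\in\Theta$ and $\beta>0$, define the event

$$
\mathcal C_\theta(\beta)=\Big\{Z(\theta)-Z(\theta')\ge\frac\beta L\sqrt{\frac{|\theta-\theta'|}{\lambda}}\ \text{ for all }\theta'\in\Theta\Big\}.
$$

These events are disjoint for distinct $\theta$.

**Lemma 6 (A cusp at the maximum).** *There is $\beta=\beta(D)>0$ such that $\sum_{\theta\in\Theta}\Pr(\mathcal C_\theta(2\beta))\ge c$.*

*Proof.* For each $\theta$, we define a perturbation that turns a maximum at $\theta$ into a cusp. We then show that it changes the relevant probabilities by a bounded factor.

*Step 1: the perturbation.* Fix $\theta$ and put

$$
g(x)=\frac{\mathbf 1[x\in B_0\cap B_\theta]}{L\sqrt{1+\lambda(1-|x-\theta|)}},
$$

with $g=0$ outside $B_0\cap B_\theta$. Integration in polar coordinates around $\theta$ gives

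$$
0\le g\le1/L,\qquad\lambda\!\int\! g\,d\nu\le C\sqrt\lambda/L,\qquad\lambda\!\int\! g^2d\nu\le C\log\lambda/L^2\le C/L.
$$

Let $H=\{2<|x|<3\}$ and $q=\int g\,d\nu/\nu(H)\le C/(L\sqrt\lambda)$. Independently, with probability $q$, move each node in $H$ to a new position drawn with density proportional to $g$.

The resulting positions are i.i.d. with density $1+G$ relative to the uniform law, where $G=g-q\mathbf 1_H$. Call their joint law $\Pr_\theta$. We have

$$
\textstyle\int G\,d\nu=0,\qquad|G|\le1/L,\qquad\lambda\int G^2d\nu\le C/L.\tag{10}
$$

*Step 2: the moved nodes favor $\theta$.* Let $\theta'\in\Theta\setminus\{\theta\}$, $\alpha=|\theta-\theta'|$ and $S=B_0\cap B_\theta\setminus B_{\theta'}$. We first show that $\nu(S)\ge c\alpha$.

For $0<t<1$ and a unit vector $\xi$, the point $t\xi$ lies in $B_\theta$ exactly when $\langle\xi,\theta\rangle>t/2$. Project a uniform $\xi$ onto a two-dimensional subspace containing $\theta$ and $\theta'$. The polar angle of the projection is uniform and independent of its length. The length is at least $2^{-1/2}$ with probability at least $c$.

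Given such a length, the conditions for $\theta$ and $\theta'$ define two arcs of a common length in $[\pi/2,\pi]$. Their centers are separated by an angle in $[\alpha,\pi]$. The first arc minus the second therefore has length at least $\min\{\alpha,\pi/2\}$. Integrating over $t$ gives $\nu(S)\ge c\alpha$.

On $S$, the triangle inequality gives $1-|x-\theta|\le\alpha$, so $g\ge1/(L\sqrt{2\lambda\alpha})$. Let $k$ be the number of moved nodes, and let $k_{\theta'}$ be the number that land in $S$. Both are binomial, with

$$
\mathbb Ek\le C\sqrt\lambda/L,\qquad\mathbb Ek_{\theta'}\ge c\sqrt{\lambda\alpha}/L\ge L^2.
$$

By Chernoff's inequality, except with probability $|\Theta|e^{-cL^2}$,

$$
k\le C\sqrt\lambda/L\quad\text{and}\quad k_{\theta'}\ge c\sqrt{\lambda|\theta-\theta'|}/L\ \text{ for all }\theta'\ne\theta.\tag{11}
$$

*Step 3: the effect on the scores.* Suppose that the original configuration is regular and that (11) holds. We claim that $Z(\theta)-Z(\theta')$ increases by at least $ck_{\theta'}/\lambda$.

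Nodes in $H$ have no influence on $Z$ at unit vectors. So $I(\theta)$ increases by $k$, $I(\theta')$ increases by $k-k_{\theta'}$, and $U(\theta)$ and $U(\theta')$ both increase by $k$. This proves the claim for CN.

For JC, the increase, in terms of the original values, is

$$
\frac{k_{\theta'}}{U(\theta')+k}+k\left[\frac{1-Z(\theta)}{U(\theta)+k}-\frac{1-Z(\theta')}{U(\theta')+k}\right].
$$

By (3), both $Z$ and $U/\lambda$ are constant on the unit sphere up to $O(\sqrt\eta)$. So the second term is $O(k\sqrt\eta/\lambda)=O(1/\lambda)$. The first term is at least $k_{\theta'}/(3\lambda)$ and dominates it.

For AA, only nodes in $B_0\cap(B_\theta\triangle B_{\theta'})$ contribute to $W(\theta)-W(\theta')$. After the move, every node in $B_0$ other than $u$ has degree $\lambda(1+O(\sqrt\eta))$. So the moved nodes contribute at least $k_{\theta'}/2$. There are at most $C\lambda\alpha$ other nodes in this set, and the summand of each changes by $O(k/(\lambda\log\lambda))$. Their total change is

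$$
O\Big(\frac{\alpha k}{\log\lambda}\Big)=O\Big(\frac{\sqrt{\lambda\alpha}}{L\log\lambda}\Big),
$$

which is at most $k_{\theta'}/4$. This proves the claim.

Choose $\beta$ small enough. If $\theta$ maximized $Z$ on $\Theta$ before the move, then $\mathcal C_\theta(2\beta)$ holds after it. Every configuration has a maximizer, so

$$
\sum_\theta\Pr\nolimits_\theta(\mathcal C_\theta(2\beta))\ge1-n^{-3}-|\Theta|^2e^{-cL^2}\ge\tfrac12.
$$

*Step 4: removing the perturbation.* The likelihood ratio is $\Lambda=\prod_{w\ne u}(1+G(x_w))$. We use (10), the bound $(1+G)^L\le e^{LG}$, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. They give

$$
\mathbb E\Lambda^L\le\exp\Big(L^2\lambda\int G^2d\nu\Big)\le e^{CL}.
$$

By Hölder's inequality, $\Pr_\theta(E)\le C\Pr(E)^{1-1/L}$ for every event $E$. A second application of Hölder's inequality gives

$$
\tfrac12\le C\,|\Theta|^{1/L}\Big(\sum_\theta\Pr(\mathcal C_\theta(2\beta))\Big)^{1-1/L}.
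$$

Since $|\Theta|^{1/L}\le e^{D/4}$, the lemma follows. ∎

**Lemma 7 (Inversions among the highest scores).** *Put $\zeta=\lambda^{-3/4}\sqrt L$, so that $\eta\le\zeta\le\rho_0$. With probability $\gtrsim1$, the configuration is regular and there are $\theta\in\Theta$ and sets $P,Q$ of candidates with the following properties.*

*(a) With $\alpha_v=|\xi_v-\theta|$, the deficit $\phi(v)=Z(\theta)-\hat s(v)$ of every candidate is at most $1$ and satisfies*

$$
c\Big(\min\{h_v,1\}+\frac1L\sqrt{\frac{\alpha_v}\lambda}\Big)-C\zeta\le\phi(v)\le C\big(h_v+\sqrt{\eta\alpha_v}+\zeta\big).
$$

*(b) We have $|P|,|Q|\gtrsim K$. All $v\in P$ and $v'\in Q$ satisfy $s(v)>s(v')$ and $h_v-h_{v'}\gtrsim\rho_0$.*

*(c) At most $K/4$ candidates score strictly more than $\min_{v\in Q}s(v)$.*

*Proof.* Property (a) holds whenever the configuration is regular and $\mathcal C_\theta(\beta)$ occurs. The upper bounds follow from Lemma 5. For the lower bound, take $\theta'\in\Theta$ within $\lambda^{-1/2}$ of $\xi_v$. By (7), $|Z(\theta')-Z(\xi_v)|\le C\zeta$. Also $\sqrt{|\theta-\theta'|}\ge\sqrt{\alpha_v}-\lambda^{-1/4}$. Combining these with the cusp inequality and (8) gives the lower bound.

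Let $K'=K$ if $K\ge L^{11D}$, and $K'=1$ otherwise. Put $b=(K'/\lambda^D)^{1/(2D-1)}L^{-5}$. Then

$$
b\gtrsim\rho_0,\qquad b\ge\lambda^{-2/3}L^{-5}\ge\zeta,\qquad\lambda b^2L^{10}\le1.
$$

For each $\theta$, define the regions

$$
\begin{aligned}
\mathcal P_\theta&=\{2b\le h\le3b,\ |\xi-\theta|\le\lambda b^2/L\},\\
\mathcal Q_\theta&=\{0\le h\le b,\ \lambda b^2L^3\le|\xi-\theta|\le2\lambda b^2L^3\},\\
\Sigma_\theta&=\{0\le h\le bL^4,\ |\xi-\theta|\le\lambda b^2L^9\}.
\end{aligned}
$$

The first two are disjoint subsets of the third. By (4),

$$
\lambda\nu(\mathcal P_\theta),\ \lambda\nu(\mathcal Q_\theta)\ge cK'L^{6-11D},\qquad\lambda\nu(\Sigma_\theta)\le CK'L^{-D}.\tag{12}
$$

Let $P$ and $Q$ be the candidates in $\mathcal P_\theta$ and $\mathcal Q_\theta$. When (a) holds, we have

$$
\phi\le Cb\ \text{ on }P,\qquad cb\sqrt L\le\phi\le CbL^2\ \text{ on }Q,\qquad\phi\ge cbL^{7/2}\ \text{ outside }\Sigma_\theta.
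$$

So each member of $P$ outscores each member of $Q$, although it is higher by at least $b$. Each member of $Q$ outscores every candidate outside $\Sigma_\theta$. It remains to control the numbers of nodes in the three regions.

*Case $K\ge L^{11D}$.* Regularity and (12) give $|P|,|Q|\gtrsim K$ and $\#\Sigma_\theta\le K/4$. By Lemma 6, all the properties hold with probability at least $c-n^{-3}$.

*Case $K<L^{11D}$.* Let $\mathcal F_\theta$ be the event that $\Sigma_\theta$ contains exactly two nodes, one in $\mathcal P_\theta$ and one in $\mathcal Q_\theta$. Together with (a), it implies (b) and (c), because $1\gtrsim K$ and $1\le K/4$. By (12) and the multinomial formula,

$$
\Pr(\mathcal F_\theta)\ge c\lambda^2\nu(\mathcal P_\theta)\nu(\mathcal Q_\theta)\gtrsim1.
$$

Up to relabeling, we can sample from the law conditioned on $\mathcal F_\theta$ as follows. Start with an unconditioned configuration. Move two fixed nodes to uniform points of $\mathcal P_\theta$ and $\mathcal Q_\theta$. Then redraw every other node in $\Sigma_\theta$ uniformly from $\Omega\setminus\Sigma_\theta$.

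If the starting configuration is regular, at most $CL$ nodes move. The counts $I$ and $U$ change by $O(L)$, as does the degree of each unmoved node. In $W$, each retained summand changes by $O(\eta)$, and $O(L)$ bounded summands are added or removed. Thus $Z$ changes by $O(\eta)$ on the unit sphere. This is much smaller than $\beta\lambda^{-3/4}/L$, so

$$
\Pr(\mathcal C_\theta(\beta)\mid\mathcal F_\theta)\ge\Pr(\mathcal C_\theta(2\beta)\text{ and regular}).
$$

Multiply by $\Pr(\mathcal F_\theta)$ and sum over $\theta$. Disjointness and Lemma 6 show that $\bigcup_\theta(\mathcal C_\theta(\beta)\cap\mathcal F_\theta)$ has probability $\gtrsim1$. Removing the irregular configurations costs only $n^{-3}$. ∎

**Lemma 8 (Loss of a monotone sampler).** *Fix a graph with at least $K\ge2$ candidates, and fix the weights of a monotone sampler. Choose $\tau>0$ so that the numbers $p_v=1-e^{-\tau\omega_v}$ sum to $(K-1)/2$. Call an ordered pair $(v,v')$ of distinct candidates admissible if $s(v)\ge s(v')$ or $p_{v'}\le1/2$. Then*

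$$
\mathbb E_{\overline{\mathcal A}}[\mathrm{Loss}]\ge\frac r{12}\sum_{(v,v')\ \mathrm{admissible}}p_vp_{v'}\,[h_v-h_{v'}]_+.
$$

*Proof.* Give the candidates independent exponential clocks with rates $\omega_v$. The first $K$ to ring, in order, have the law of the sampled list.

The clocks of $v$ and $v'$ both ring by time $\tau$ with probability $p_vp_{v'}$. Independently, by Markov's inequality, at most $K-2$ other clocks ring by time $\tau$ with probability at least $1/2$. When both events occur, $v$ and $v'$ are in the list. It remains to show that $v$ rings first with conditional probability at least $1/6$.

If $s(v)\ge s(v')$, then $\omega_v\ge\omega_{v'}$. The conditioned ringing time of $v$ is then stochastically no larger than that of $v'$, so the probability is at least $1/2$.

If $p_{v'}\le1/2$, put $y=e^{-\tau\omega_{v'}/2}\ge2^{-1/2}$. Conditionally, $v$ rings before $\tau/2$ with probability at least $1/2$. Independently, $v'$ rings after $\tau/2$ with probability $y/(1+y)\ge1/3$. The product is at least $1/6$. ∎
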